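# A DIRECT CONVERGENCE PROOF FOR GENERAL COMPOSITE ITERATIVE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of the strong convergence of the implicit and explicit composite schemes of Latif, Alofi, Al-Mazrooei and Yao for a general system of variational inequalities in a Hilbert space. It uses no Banach limits, and the explicit scheme is handled without the implicit one. As in the original theorems, the control parameters tend to zero; for the explicit scheme, the outer parameters have divergent sum and the iterates are weakly asymptotically regular. The original argument also uses the equality of the fixed point sets of the perturbed and unperturbed mappings. We replace this equality by a weaker condition at a single point, and show by an example that it cannot simply be deleted.

**Key Words and Phrases:** Composite iterative method, system of variational inequalities, nonexpansive mapping, weak asymptotic regularity, strong convergence.

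**2010 Mathematics Subject Classification:** 47H09, 47J20, 47J25.

## 1. Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. Given $F_1,F_2:C\to H$ and $\nu_1,\nu_2>0$, the general system of variational inequalities (GSVI) asks for $x^*,y^*\in C$ with

$$
\begin{cases}
\langle \nu_1F_1y^*+x^*-y^*,\,x-x^*\rangle\ge 0, & \forall x\in C,\\
\langle \nu_2F_2x^*+y^*-x^*,\,x-y^*\rangle\ge 0, & \forall x\in C.
\end{cases}\tag{1.1}
$$

Ceng, Wang and Yao [4] recast (1.1) as the fixed point problem for

$$G:=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2).$$

Latif, Alofi, Al-Mazrooei and Yao [7] approximate a fixed point of $G$ by an implicit and an explicit scheme, in which $G$ is replaced by mappings $G_t$ and $G_n$ with variable step sizes. For related schemes, see [3], [6], [12].

The explicit convergence theorem [7, Theorem 3.3] assumes only weak asymptotic regularity of the iterates, so the demiclosedness principle does not apply directly. The proof in [7], like that of Jung [6], first establishes convergence of the implicit net. It then compares the sequence with the net under a Banach limit, and returns to ordinary limits through a result of Shioji and Takahashi [9]. Aoyama and Kimura [1] simplify the analysis of related methods by reducing them to Halpern's iteration, whose convergence must then be supplied separately.

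In this paper we obtain both convergence theorems from one projection inequality and one short lemma on weak cluster points. The lemma is a counterpart, for inexact orbits, of the fixed point part of Bruck's theorem [2] on weakly asymptotically regular orbits; see also [5]. Its proof repeats Opial's comparison of asymptotic radii [8] along shifted subsequences.

One hypothesis needs comment. The standing assumptions of [7, Section 3] are followed by the assertion

$$\operatorname{Fix}(G)=\operatorname{Fix}(G_t)=\operatorname{Fix}(G_n),\tag{1.2}$$

which is used throughout the proofs. It does not follow from those assumptions, and without it both convergence theorems are false (Example 3.1). It must therefore be read as a hypothesis. We prove the theorems under a weaker one, so their full statements under (1.2) are included.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We take for granted the contraction principle, the weak closedness of $C$, the existence of weakly convergent subsequences of bounded sequences, and the facts that $P_C$ is nonexpansive and

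$$z=P_Cx\iff z\in C\ \text{ and }\ \langle x-z,\,y-z\rangle\le0\quad\forall y\in C.\tag{2.1}$$

By (2.1), the system (1.1) says exactly that $y^*=P_C(I-\nu_2F_2)x^*$ and $x^*=Gx^*$.

A mapping $S:C\to H$ is $\zeta$-inverse-strongly monotone, where $\zeta>0$, if $\langle Sx-Sy,x-y\rangle\ge\zeta\|Sx-Sy\|^2$ for all $x,y\in C$. Such a mapping is Lipschitzian, and $I-\nu S$ is nonexpansive for $0<\nu\le2\zeta$, because

$$\|(I-\nu S)x-(I-\nu S)y\|^2\le\|x-y\|^2-\nu(2\zeta-\nu)\|Sx-Sy\|^2.$$

The fixed point set of a nonexpansive $T:C\to C$ is closed. It is also convex: if $p,q$ are fixed points and $z=\lambda p+(1-\lambda)q$ with $\lambda\in[0,1]$, then

$$\|Tz-z\|^2=\lambda\big(\|Tz-p\|^2-\|z-p\|^2\big)+(1-\lambda)\big(\|Tz-q\|^2-\|z-q\|^2\big)\le0.$$

The following lemma is the key step. The case $m=0$ is Browder's demiclosedness principle. The case $m=1$ replaces the Banach limit argument.

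**Lemma 2.1.** *Let $T:C\to C$ be nonexpansive and let $m\in\{0,1\}$. Suppose that $\{x_n\}\subset C$ is bounded and*

$$x_{n+m}-Tx_n\to0,\qquad x_{n+m}-x_n\rightharpoonup0.$$

*Then every weak cluster point of $\{x_n\}$ is a fixed point of $T$.*

*Proof.* Let $x_{n_k}\rightharpoonup z$. Then $z\in C$, and $x_{n_k+im}\rightharpoonup z$ for each fixed integer $i\ge0$. Put

$$r_i:=\limsup_{k\to\infty}\|x_{n_k+im}-z\|^2<\infty.$$

When $\|(x_{n_k+(i+1)m}-z)+(z-Tz)\|^2$ is expanded, the cross term tends to zero. Hence

$$r_{i+1}+\|z-Tz\|^2=\limsup_{k\to\infty}\|x_{n_k+(i+1)m}-Tz\|^2=\limsup_{k\to\infty}\|Tx_{n_k+im}-Tz\|^2\le r_i.$$

Summing gives $i\|z-Tz\|^2\le r_0$ for every $i$, so $Tz=z$. □

## 3. Main results

The following assumptions are in force in this section.

- $F_j:C\to H$ is $\zeta_j$-inverse-strongly monotone and $0<\nu_j\le2\zeta_j$ for $j=1,2$, and $\Xi:=\operatorname{Fix}(G)\ne\emptyset$.
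- $G_t$ and $G_n$ are obtained from $G$ by replacing $\nu_j$ with numbers $\nu_j(t),\nu_{j,n}\in(0,2\zeta_j]$, which tend to $\nu_j$ as $t\to0^+$ and $n\to\infty$, respectively.
- $A$ is a bounded linear operator on $H$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in H$, where $\bar\gamma>1$.
- $F,V:C\to H$ are Lipschitzian with constants $\kappa,l$, and $\gamma,\mu\in\mathbf R$.

In particular, $G$, $G_t$ and $G_n$ are nonexpansive. The further requirements in [7], among them $\bar\gamma<2$, strong monotonicity of $F$ and the bounds on $\mu$ and $\gamma l$, will not be needed.

The implicit scheme of [7], with $\theta_t>0$, is

$$x_t=P_C\big[(I-\theta_tA)G_tx_t+\theta_t\big(t\gamma Vx_t+(I-t\mu F)G_tx_t\big)\big].\tag{3.1}$$

The explicit scheme, with $x_0\in C$, $\alpha_n\in[0,1]$ and $\beta_n\in(0,1]$, is

$$
\begin{cases}
y_n=\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)G_nx_n,\\
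x_{n+1}=P_C[(I-\beta_nA)G_nx_n+\beta_ny_n].
\end{cases}\tag{3.2}
$$

Set $B:=A-I$ and $c:=(\bar\gamma-1)/2>0$. For a unit vector $x$ and $\beta>0$ we have $\|(I-\beta B)x\|^2\le1-4c\beta+\beta^2\|B\|^2$. Since $\sqrt s\le(1+s)/2$, it follows that

$$\|I-\beta B\|\le1-2c\beta+\tfrac12\beta^2\|B\|^2.\tag{3.3}$$

Thus $P_\Xi(I-\beta B)$ is a contraction of $\Xi$ for small $\beta>0$. By (2.1), its fixed point $\tilde x$ is the unique solution in $\Xi$ of

$$\langle(A-I)\tilde x,\,p-\tilde x\rangle\ge0,\qquad\forall p\in\Xi.\tag{3.4}$$

Equivalently, $\tilde x=P_\Xi(2I-A)\tilde x$. Passing to a weakly convergent subsequence that realizes the upper limit, we see from (3.4) that

$$\limsup_{n\to\infty}\langle B\tilde x,\,\tilde x-u_n\rangle\le0\tag{3.5}$$

for every bounded sequence $\{u_n\}$ whose weak cluster points lie in $\Xi$.

Now define $W_n:C\to H$ by

$$W_n:=(I-\beta_nB)G_n+\alpha_n\beta_n(\gamma V-\mu FG_n).$$

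Then (3.2) reads $x_{n+1}=P_CW_nx_n$. Equation (3.1) at $t=t_n$ reads $x_{t_n}=P_CW_nx_{t_n}$, with $\alpha_n=t_n$, $\beta_n=\theta_{t_n}$ and $G_n=G_{t_n}$. The next proposition therefore serves both schemes.

**Proposition 3.1.** *Suppose that $\alpha_n\to0$, $0<\beta_n\to0$ and $\|G_n\tilde x-\tilde x\|=o(\beta_n)$. Then:*

*(i) for large $n$, we have $c\beta_n<1$ and $W_n$ is $(1-c\beta_n)$-Lipschitzian;*

*(ii) $P_CW_nu_n-Gu_n\to0$ for every bounded sequence $\{u_n\}\subset C$;*

*(iii) $v_n:=(\tilde x-W_n\tilde x)/\beta_n\to B\tilde x$, and for large $n$, all $u\in C$ and $w=P_CW_nu$,*

$$\|w-\tilde x\|^2\le(1-c\beta_n)\|u-\tilde x\|\,\|w-\tilde x\|+\beta_n\langle v_n,\tilde x-w\rangle.\tag{3.6}$$

*Proof.* (i) By (3.3), $W_n$ is Lipschitzian with constant

$$1-2c\beta_n+\tfrac12\beta_n^2\|B\|^2+|\alpha_n|\beta_n(|\gamma|l+|\mu|\kappa)=1-2c\beta_n+o(\beta_n).$$

(ii) Changing the two step sizes one at a time gives, for $u\in C$,

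$$\|G_nu-Gu\|\le|\nu_{2,n}-\nu_2|\,\|F_2u\|+|\nu_{1,n}-\nu_1|\,\|F_1P_C(I-\nu_2F_2)u\|.\tag{3.7}$$

Lipschitzian mappings are bounded on bounded sets. Hence $G_nu_n-Gu_n\to0$ and $W_nu_n-G_nu_n=O(\beta_n)$. Since $Gu_n\in C$, we get $\|P_CW_nu_n-Gu_n\|\le\|W_nu_n-Gu_n\|\to0$.

(iii) We have

$$v_n=\frac{\tilde x-G_n\tilde x}{\beta_n}+BG_n\tilde x-\alpha_n(\gamma V\tilde x-\mu FG_n\tilde x)\to B\tilde x.$$

By (2.1),

$$\|w-\tilde x\|^2\le\langle W_nu-\tilde x,\,w-\tilde x\rangle=\langle W_nu-W_n\tilde x,\,w-\tilde x\rangle+\beta_n\langle v_n,\tilde x-w\rangle,$$

and (i) yields (3.6). □

We begin with the implicit scheme.

**Theorem 3.1.** *Suppose that $\theta_t\to0$ and $\|G_t\tilde x-\tilde x\|=o(\theta_t)$ as $t\to0^+$. Then (3.1) has a unique solution $x_t$ for all small $t>0$, and $x_t\to\tilde x$ as $t\to0^+$.*

*Proof.* It suffices to argue along an arbitrary sequence $t_n\to0^+$. For large $n$, Proposition 3.1 (i) shows that $P_CW_n$ has a unique fixed point $u_n=x_{t_n}$. Taking $u=w=u_n$ in (3.6) gives

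$$c\|u_n-\tilde x\|^2\le\langle v_n,\tilde x-u_n\rangle.\tag{3.8}$$

So $\{u_n\}$ is bounded, and $u_n-Gu_n\to0$ by Proposition 3.1 (ii). By Lemma 2.1 with $m=0$, inequality (3.5) holds. Since $v_n\to B\tilde x$, (3.8) now gives $u_n\to\tilde x$. □

The explicit scheme is treated in the same way, independently of Theorem 3.1.

**Theorem 3.2.** *Let $\{x_n\}$ be given by (3.2), and suppose that*

*(C1) $\alpha_n\to0$ and $\beta_n\to0$;*

*(C2) $\sum_{n=0}^\infty\beta_n=\infty$;*

*(C3) $\|G_n\tilde x-\tilde x\|=o(\beta_n)$.*

*Then $x_n\to\tilde x$ if and only if $x_{n+1}-x_n\rightharpoonup0$.*

*Proof.* Necessity is clear. For sufficiency, write $d_n:=\|x_n-\tilde x\|$ and $h_n:=\langle v_n,\tilde x-x_{n+1}\rangle$. For large $n$, (3.6) reads

$$d_{n+1}^2\le(1-c\beta_n)d_nd_{n+1}+\beta_nh_n.\tag{3.9}$$

**Step 1.** *The sequence is bounded.* Let $M:=\sup_n\|v_n\|$. Since $h_n\le Md_{n+1}$, (3.9) gives

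$$d_{n+1}\le(1-c\beta_n)d_n+\beta_nM\le\max\{d_n,M/c\}$$

for large $n$.

**Step 2.** *We have $\limsup_n h_n\le0$.* By Proposition 3.1 (ii), $x_{n+1}-Gx_n\to0$. Lemma 2.1 with $m=1$ places every weak cluster point of $\{x_n\}$ in $\Xi$. Now apply (3.5) and $v_n\to B\tilde x$.

**Step 3.** *We have $d_n\to0$.* Inserting $2d_nd_{n+1}\le d_n^2+d_{n+1}^2$ into (3.9) gives

$$d_{n+1}^2\le(1-c\beta_n)d_n^2+2\beta_nh_n.$$

We finish with the standard argument for this recursion (cf. [11]). Given $\varepsilon>0$, we have $2h_n\le c\varepsilon$ for large $n$, and therefore

$$d_{n+1}^2-\varepsilon\le(1-c\beta_n)(d_n^2-\varepsilon).$$

The factors $1-c\beta_n$ are eventually in $(0,1)$, and their product tends to zero by (C2). Thus $\limsup_n d_n^2\le\varepsilon$. □

**Corollary 3.1.** *Assume either that (1.2) holds, or that*

$$|\nu_j(t)-\nu_j|=o(\theta_t)\quad\text{and}\quad|\nu_{j,n}-\nu_j|=o(\beta_n),\qquad j=1,2.$$

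*If $\theta_t\to0$, then $x_t\to\tilde x$. If (C1) and (C2) hold and $x_{n+1}-x_n\rightharpoonup0$, then $x_n\to\tilde x$.*

*Proof.* In the first case $G_t\tilde x=G_n\tilde x=\tilde x$. In the second, apply (3.7) and its analogue for $G_t$ at $u=\tilde x$. □

The first case of Corollary 3.1 contains Theorems 3.1 and 3.3 of [7], with (1.2) stated as a hypothesis.

**Remark 3.1.** The auxiliary Theorem 3.2 of [7] is no longer needed, but it also follows quickly. Assume only (C1) and (C3). The proof above still shows that $\{x_n\}$ is bounded and $x_{n+1}-Gx_n\to0$. Given a Banach limit, follow Takahashi [10] and define $z\in H$ by $\langle z,y\rangle=\mathrm{LIM}_n\langle x_n,y\rangle$ for all $y\in H$. Then $z\in C$, since (2.1) gives

$$\|z-P_Cz\|^2=\mathrm{LIM}_n\langle z-P_Cz,\,x_n-P_Cz\rangle\le0.$$

With $r:=\mathrm{LIM}_n\|x_n-z\|^2$, shift invariance yields

$$r+\|z-Gz\|^2=\mathrm{LIM}_n\|x_{n+1}-Gz\|^2=\mathrm{LIM}_n\|Gx_n-Gz\|^2\le r.$$

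Hence $z\in\Xi$, and $\mathrm{LIM}_n\langle(A-I)\tilde x,\tilde x-x_n\rangle=\langle B\tilde x,\tilde x-z\rangle\le0$.

Finally, we show that (1.2) cannot be dropped without a substitute.

**Example 3.1.** Take $H=C=\mathbf R$, $F_1\equiv1$, $F_2\equiv-1$ and $\zeta_j=\nu_j=1$. Let $A=\frac32I$, $F=I$, $V=0$ and $\gamma=\mu=1$. Then $G=I$, $\Xi=\mathbf R$ and $\tilde x=0$. For $0<t<\frac12$ put

$$\theta_t=t,\qquad s_t=t\left(\tfrac12+t\right),\qquad\nu_1(t)=1,\qquad\nu_2(t)=1+\frac{s_t}{1-s_t}\in(1,2).$$

Then $G_tx=x+s_t/(1-s_t)$, which has no fixed point. The right-hand side of (3.1), evaluated at $x$, is

$$(1-s_t)G_tx=(1-s_t)x+s_t.$$

Hence $x_t=1$ for all $t$. Likewise, take $\alpha_n=\beta_n=1/(n+3)$, $\nu_{j,n}=\nu_j(\beta_n)$ and $x_0=1$. Then $x_n=1$ for all $n$, so the sequence is asymptotically regular.

All assumptions of [7, Theorems 3.1 and 3.3] other than (1.2) hold, yet neither scheme converges to $\tilde x$. Moreover, $|G_t\tilde x-\tilde x|\sim\theta_t/2$ and $|G_n\tilde x-\tilde x|\sim\beta_n/2$. Thus $o(\cdot)$ cannot be weakened to $O(\cdot)$ in either Theorem 3.1 or Theorem 3.2.

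## References

[1] K. Aoyama, Y. Kimura, *A note on the hybrid steepest descent methods*, arXiv:1101.0881.

[2] R.E. Bruck, *On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set*, Israel J. Math., **29**(1978), 1-16.

[3] L.C. Ceng, S.M. Guu, J.C. Yao, *A general composite iterative algorithm for nonexpansive mappings in Hilbert spaces*, Comput. Math. Appl., **61**(2011), 2447-2455.

[4] L.C. Ceng, C.Y. Wang, J.C. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Methods Oper. Res., **67**(2008), 375-390.

[5] G. Emmanuele, *Asymptotic behavior of iterates of nonexpansive mappings in Banach spaces with Opial's condition*, Proc. Amer. Math. Soc., **94**(1985), 103-109.

[6] J.S. Jung, *A general composite iterative method for strictly pseudocontractive mappings in Hilbert spaces*, Fixed Point Theory Appl., **2014**, Art. 173.

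[7] A. Latif, A.S.M. Alofi, A.E. Al-Mazrooei, J.C. Yao, *General composite iterative methods for general systems of variational inequalities*, Fixed Point Theory, **19**(2018), 287-300.

[8] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73**(1967), 591-597.

[9] N. Shioji, W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc., **125**(1997), 3641-3645.

[10] W. Takahashi, *A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space*, Proc. Amer. Math. Soc., **81**(1981), 253-256.

[11] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240-256.

[12] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, 2001, 473-504.
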